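\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newcommand{\bl}{\mathbf}
\newcommand{\ZA}{\mathrm{Z}_{\mathrm{Adv}}}
\newcommand{\ZR}{\mathrm{Z}_{\mathrm{RobInc}}}
\newcommand{\val}{\mathrm{val}}

\title{Tight approximation bounds for robust shortest paths\\ with incremental recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well the robust incremental shortest path problem can be approximated. A path is chosen, an adversary spreads a budget of cost increases over the $m$ arcs, and the path may then be repaired with at most $K$ new arcs. Nasrabadi and Orlin ruled out ratios below 2. For acyclic digraphs, the best known lower bound is subpolynomial and the best known ratio is $m$. We show that the ratio $m^{1-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$, even if the digraph is acyclic, all arcs have the same cost data, and $K=O(\log m)$. For general digraphs, we obtain the same bound with $K=1$ and no initial costs. The exponent is best possible in both cases. We also address the open case of series-parallel digraphs. There the problem is strongly NP-hard, but it has a quasi-polynomial time approximation scheme, which extends to all acyclic digraphs of bounded treewidth.
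\end{abstract}

\section{Introduction}
Robust optimization judges a plan by its cost in the worst scenario. When the plan can be partly revised once the scenario is known, a good plan must also leave many cheap revisions within reach. Nasrabadi and Orlin \cite{NO} studied this requirement under the name \emph{incremental recourse}. They showed that it keeps linear programs tractable under a polyhedral budget, but makes the shortest path problem hard. In this paper, we determine how hard. We first state the problem and then describe what is known about it.

\paragraph{Problem description}
Let $G=(N,A)$ be a digraph with $m$ arcs, a source $s$ and a sink $t$. Paths are simple and are identified with their arc sets. We are given nonnegative rational vectors $\bl d$ (initial costs), $\bar{\bl c}$ (nominal costs) and $\hat{\bl c}$ (deviations), a budget $\Gamma\ge0$, and an integer $K\geq0$. The uncertainty set is
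\[
\mathcal U_1:=\Big\{\bar{\bl c}+\boldsymbol\delta:\ \bl 0\le\boldsymbol\delta\le\hat{\bl c},\ \sum_{e\in A}\delta_e\le\Gamma\Big\}.
\]
Given an initial $s$--$t$ path $P^0$, an $s$--$t$ path $P$ is \emph{admissible} if $F(P^0,P)\le K$. The \emph{incremental function} $F$ is arc inclusion $|P\setminus P^0|$, arc exclusion $|P^0\setminus P|$, or symmetric difference $|P\oplus P^0|$. The robust incremental shortest path problem is
\[
\ZR:=\min_{P^0}\Big(\sum_{e\in P^0}d_e+\ZA(P^0)\Big),\qquad
\ZA(P^0):=\max_{\bl c\in\mathcal U_1}\ \min_{P\text{ admissible}}\ \sum_{e\in P}c_e .
\]
We call an instance a \emph{unit instance} if $\bl d=\bar{\bl c}=\bl 0$, $\hat{\bl c}=\bl 1$ and $\Gamma=1$.

\paragraph{Literature review}
The model combines incremental optimization \cite{SAO} with budgeted uncertainty \cite{BS}, and it is a form of recoverable robustness \cite{LLMS}. Our starting point is Theorem~4 of \cite{NO}. It shows that, for arc inclusion, every ratio below 2 is NP-hard to achieve, already on unit instances with $K=1$. If initial costs are allowed and $K=2$, then no finite ratio is possible, by a result of B\"using \cite{Bus}. Both proofs rely on directed cycles.

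Acyclic digraphs were studied by Jackiewicz, Kasperski and Zieli\'nski. They solved the case of a single scenario in polynomial time \cite{JKZ1}. In \cite{JKZ2}, the work closest to ours, they proved that under $\mathcal U_1$ the problem is strongly NP-hard on layered digraphs. On acyclic digraphs they excluded constant ratios unless $\mathrm P=\mathrm{NP}$, and the ratio $2^{\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial time algorithms. They also gave an $m$-approximation. They left open the gap between these bounds, as well as the complexity on series-parallel digraphs. Later they solved a special series-parallel case, representatives selection, in polynomial time \cite{JKZ3}.

\paragraph{Modeling assumptions and notation}
The incremental function is arc inclusion unless we say otherwise. Arcs outside $P^0$ are called \emph{new}, and $[p]:=\{1,\dots,p\}$. Throughout, $0<\varepsilon<1$. Our hardness results are gap reductions. They also apply to algorithms that only return a path, because $\ZA(P^0)$ is computable in polynomial time for arc inclusion \cite{NO} and in acyclic digraphs. (In the latter, dynamic programming solves the inner problem and so provides a separation oracle.)

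We use two simple bounds for the case $\Gamma=1$.
\begin{itemize}
\item \emph{Packing bound.} If there are $M$ admissible paths of nominal cost zero, no two of which share an arc with $\hat c_e>0$, then $\ZA(P^0)\le1/M$. Indeed, one of them receives at most $1/M$ of the budget.
\item \emph{Blocking bound.} If a set $D$ of arcs with $\hat c_e=1$ meets every admissible path, then $\ZA(P^0)\ge1/|D|$. Indeed, the adversary can spread the budget evenly over $D$.
\end{itemize}
We also recall why the ratio $m$ is achievable, following \cite{JKZ2} with a slightly different scenario. The vector with entries $c'_e=\bar c_e+\min\{\hat c_e,\Gamma/m\}$ lies in $\mathcal U_1$, and $\bl c\le m\bl c'$ for all $\bl c\in\mathcal U_1$. An optimal initial path for the single scenario $\bl c'$ is thus an $m$-approximation. It can be found in polynomial time if $G$ is acyclic \cite{JKZ1}, and also if $\bl d=\bl 0$, when a shortest path is optimal.

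\paragraph{Our contribution}
We prove the following results, which are summarized in Table~\ref{tbl}.
\begin{enumerate}
\item The ratio $m^{1-\varepsilon}$ is NP-hard to achieve on acyclic unit instances with $K=O(\log m)$ (Theorem~\ref{thm:main}). This is our main result. It keeps the cost data of \cite{NO} and settles the exponent left open in \cite{JKZ2}. With costs in $\{0,1\}$, the same ratio is hard for the other two incremental functions (Theorem~\ref{thm:other}).
\item In general digraphs with $\Gamma=K=1$, the factor 2 of \cite{NO} rises to $m^{1-\varepsilon}$ as soon as some arcs are certain. With initial costs, no finite ratio is possible. On unit instances, the threshold is exactly 2 for $K=1$ and is $m^{1-o(1)}$ for every fixed $K\ge2$ (Theorem~\ref{thm:small}).
\item The problem is strongly NP-hard on series-parallel digraphs (Theorem~\ref{thm:sp}).
\item On acyclic digraphs of bounded treewidth, it has a quasi-polynomial time approximation scheme (QPTAS). For fixed $K$ the scheme is fully polynomial, that is, an FPTAS (Theorem~\ref{thm:scheme}).
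\end{enumerate}

\begin{table}[t]
\caption{\label{tbl}Approximability under $\mathcal U_1$ and arc inclusion. Bold entries are proved here.}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline\hline
Digraph / costs / $K$ & Earlier hardness & Hardness & Algorithm\\ \hline
acyclic / unit / $O(\log m)$ & -- & $\boldsymbol{m^{1-\varepsilon}}$ & $m$ \cite{JKZ2}\\ \hline
acyclic / any / any & $2^{\log^{1-\varepsilon}m}$ \cite{JKZ2} & $\boldsymbol{m^{1-\varepsilon}}$ & $m$ \cite{JKZ2}\\ \hline
general / unit / $1$ & $2-\varepsilon$ \cite{NO} & $2-\varepsilon$ \cite{NO} & \textbf{2}\\ \hline
general / unit / fixed $K\ge2$ & -- & $\boldsymbol{m^{1-\varepsilon}}$ & $m$\\ \hline
general / $\bl d=\bl 0$ / $1$ & $2-\varepsilon$ \cite{NO} & $\boldsymbol{m^{1-\varepsilon}}$ & $m$\\ \hline
general / any / $1$ & $2-\varepsilon$ \cite{NO} & \textbf{every ratio} & --\\ \hline
series-parallel / any / any & open \cite{JKZ2} & \textbf{no FPTAS} & \textbf{QPTAS}\\ \hline\hline
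\end{tabular}
\end{table}

\section{Robust-Incremental Shortest Paths in Acyclic Digraphs}\label{sec:dag}
We reduce from the following problem. We are given a list $C_1,\dots,C_p$ of conjunctions, each consisting of $q$ literals on distinct Boolean variables. We want the largest number $\alpha$ of them that one assignment satisfies. We need the following gap.

\begin{quote}
\textbf{(G)} For every fixed $\eta\in(0,1)$, a formula $\varphi$ can be transformed in polynomial time into an integer $B\ge|\varphi|$ and such a list, with $p\le B^{1+\eta}$ and $q=O(\log B)$, so that $\alpha\ge B$ if $\varphi$ is satisfiable and $\alpha\le B^\eta$ otherwise.
\end{quote}

This is Zuckerman's hardness proof for the clique problem \cite{Zuc}, stopped before the graph of Feige \emph{et al.} \cite{FGLSS} is formed. We repeat the argument in order to record the bound on $q$. It uses two published results.
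\begin{itemize}
\item H{\aa}stad and Khot \cite{HK}: for every integer $\kappa\ge2$, satisfiability has a nonadaptive verifier that uses $O(\log|\varphi|)$ random bits and reads $4\kappa+\kappa^2$ bits of a proof. It has perfect completeness and soundness error less than $2^{1-\kappa^2}$. It has $4\kappa$ free bits, that is, it accepts at most $2^{4\kappa}$ answer strings for each random string.
\item Zuckerman \cite{Zuc}: for every $\eta>0$ there is a constant $C$ with the following property. For every fixed $\sigma\in(0,1/2]$ and all large $R$, there is an efficiently computable map $\Phi:\{0,1\}^R\times[J]\to\{0,1\}^r$, with $J\le CR/\log_2(1/\sigma)$ and $r=\Omega(R)$, such that $|\Phi(S\times[J])|\ge\sigma2^r$ whenever $|S|\ge2^{\eta R}$.
\end{itemize}
Choose $\kappa$ with $4\kappa C/(\kappa^2-1)\le\eta$, and let $\sigma=2^{1-\kappa^2}$. Choose $R=\Theta(\log|\varphi|)$ so that $B:=2^R\ge|\varphi|$ and $r$ random bits suffice for the verifier. The variables are the proof bits. For each $x\in\{0,1\}^R$, consider the $J$ executions of the verifier on the random strings $\Phi(x,1),\dots,\Phi(x,J)$. For each consistent choice of accepted answers in these executions, write the conjunction stating that the proof gives those answers. This yields at most $2^{R+4\kappa J}\le B^{1+\eta}$ conjunctions with $O(R)$ literals each. We pad them to a common length with fresh variables. Conjunctions with the same $x$ exclude one another. If $\varphi$ is satisfiable, a correct proof satisfies one for every $x$. Otherwise, fix any proof and let $S$ be the set of $x$ for which all $J$ executions accept. Then $|\Phi(S\times[J])|<\sigma2^r$, and so $|S|<B^\eta$. This proves (G).

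\subsection{The incremental function $|P\setminus P^0|$}
The outline of our network comes from \cite{JKZ2}. The initial path encodes an assignment. Each tuple of tests has a recourse path of its own, which is admissible if it shares enough arcs with the initial path. In \cite{JKZ2}, initial and nominal costs confine each kind of path to its intended arcs. A unit instance has no such costs, so a recourse path may travel along the initial path from one test to another. Our main step is to order the shared arcs so that all such moves can be blocked by very few arcs.

Let the variables occurring in $C_1,\dots,C_p$ be $z_1,\dots,z_\nu$, so that $\nu\le pq$. List the literals of each conjunction by increasing variable index. Fix an integer $h\ge1$, and call the elements $w=(w_1,\dots,w_h)$ of $[p]^h$ \emph{words}. We set $K:=hq+1$ and construct a digraph $G_h$ in four steps.

\begin{enumerate}
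\item \emph{Checkpoints.} For every word $w$ and every \emph{level} $\ell\in[hq]$, create an arc $a(w,\ell)$, called a checkpoint, with two end nodes of its own. Write $\ell=(j-1)q+i$ with $j\in[h]$ and $i\in[q]$. We say that $a(w,\ell)$ lies in \emph{stage} $j$ and \emph{tests} the $i$-th literal of $C_{w_j}$. The checkpoints of stage $j$ with a common level and a common suffix $(w_j,\dots,w_h)$ form a \emph{group}. All members of a group test the same literal.
\item \emph{Lanes.} For every word $w$, join $s,a(w,1),\dots,a(w,hq),t$ in this order by $K$ additional arcs, called \emph{links}. The resulting $s$--$t$ path is the lane $L_w$. Distinct lanes are arc-disjoint.
\item \emph{Blocks.} For every stage $j$ and variable $z_v$, create a block with an entry node and an exit node. These are joined by two internally disjoint paths, called \emph{rails}, one for $z_v$ and one for $\neg z_v$. The rail of a literal passes through all stage-$j$ checkpoints that test it. It alternates between additional arcs, called \emph{connectors}, and checkpoints, and it begins and ends with a connector. We order its checkpoints so that \emph{the levels are nonincreasing and each group is consecutive}.
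\item \emph{Bridges.} Order the blocks lexicographically by $(j,v)$. Add $h\nu+1$ arcs, called bridges: from $s$ to the first entry, from each exit to the next entry, and from the last exit to $t$.
\end{enumerate}
A link that leaves a block enters a later block or $t$. Hence $G_h$ is acyclic, and a path never returns to a block it has left. In particular, a path contains at most $h\nu+1$ links, and in each block it contains checkpoints of at most one rail. The number of arcs is $(3hq+1)p^h+3h\nu+1\le8hqp^h$.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon$, it is NP-hard to approximate the robust incremental shortest path problem within a factor of $m^{1-\varepsilon}$, even on unit instances in which the digraph is acyclic and $K=O(\log m)$.
\end{theorem}
\begin{proof}
We show that the unit instance on $G_h$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{1}{6hpq\,\alpha^h}\ \le\ \ZR\ \le\ \frac1{\alpha^h}.
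\end{equation}

For the upper bound, take an assignment that satisfies $C_u$ for all $u\in I$, where $|I|=\alpha$. Let $P^0$ consist of the bridges and the rails of the true literals. If $w\in I^h$, the only new arcs of $L_w$ are its $K$ links. The packing bound gives $\ZA(P^0)\le\alpha^{-h}$.

For the lower bound, let $P^0$ be any $s$--$t$ path. Let $I_j$ be the set of $u\in[p]$ such that every literal of $C_u$ is tested by some stage-$j$ checkpoint of $P^0$. These checkpoints never test opposite literals, so $|I_j|\le\alpha$. Call a group of stage $j$ with suffix $(w_j,\dots,w_h)$ \emph{live} if $w_i\in I_i$ for all $i>j$. Stage $j$ has at most $qp\alpha^{h-j}$ live groups. Let $D$ consist of
\begin{enumerate}[(i)]
\item all bridges, and all links of $P^0$;
\item for every live group, the connector that enters its first checkpoint;
\item for every $w\in I_1\times\dots\times I_h$, the first link of $L_w$.
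\end{enumerate}
Then $|D|\le2(h\nu+1)+hpq\alpha^{h-1}+\alpha^h\le6hpq\alpha^h$. By the blocking bound, it suffices to show that every admissible path meets $D$. Suppose that an admissible path $P$ avoids $D$.

We first determine the shape of $P$. It has no bridge, so it visits no entry or exit node. It therefore alternates between links and \emph{runs}, where a run is a subpath of a rail that begins and ends with a checkpoint. Give $s$ level $0$ and $t$ level $K$. A link raises the level by one and a run cannot raise it, so $P$ has at least $K$ links. By (i), all of them are new. Hence $P$ has exactly $K$ links and no other new arc. It follows that the level is constant on each run, that there is exactly one run of each level $1,\dots,hq$, and that \emph{every checkpoint of $P$ belongs to $P^0$}.

We next follow the words along $P$. Call a connector a \emph{switch} if it joins checkpoints of different groups. If $P$ has a switch, let $a(w,\ell)$ be the checkpoint just after the last switch, and let $j$ be its stage. Otherwise, let $a(w,\ell)$ be the first checkpoint of $P$, and let $j=0$. Let $P'$ be the part of $P$ from $a(w,\ell)$ onward. Consecutive checkpoints of $P'$ are joined either by a link or by a connector inside a group. A link preserves the word, and a connector inside a group of stage $i$ preserves its coordinates $i,\dots,h$. The stage never decreases. By induction along $P'$, the word of every stage-$i$ checkpoint of $P'$ agrees with $w$ in coordinates $i,\dots,h$.

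Now let $i>j$. All $q$ runs of stage $i$ lie in $P'$, so their checkpoints test all $q$ literals of $C_{w_i}$. These checkpoints belong to $P^0$, and thus $w_i\in I_i$. If $P$ has a switch, the group of $a(w,\ell)$ is therefore live, and the last switch is in $D$ by (ii). If not, the first link of $P$ is in $D$ by (iii). This contradiction proves \eqref{eq:sandwich}.

Finally, apply (G) with $\eta=\varepsilon/4$, and fix $h>8/\varepsilon$. Then $G_h$ has polynomial size. We may assume that $p\ge B$, since otherwise $\varphi$ is unsatisfiable. Thus $m\ge B$ and $K=O(\log m)$. We may also assume that $\varphi$ is so large that $16hq\le B$. Then $m\le B^{(1+\eta)h+1}$ and $6hpq\le B^3$. By \eqref{eq:sandwich}, we have $\ZR\le B^{-h}$ if $\varphi$ is satisfiable, and $\ZR\ge B^{-\eta h-3}$ otherwise. Since $(\varepsilon-2\eta)h>4$, the ratio of these bounds is
\[
B^{(1-\eta)h-3}>B^{(1-\varepsilon+\eta)h+1}\ge m^{1-\varepsilon}.\qedhere
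\]
\end{proof}

\subsection{The incremental functions $|P^0\setminus P|$ and $|P\oplus P^0|$}
For these functions we use costs to separate the two kinds of paths, and we pad the rails. Both devices are taken from \cite{JKZ2}.

\begin{theorem}\label{thm:other}
For arc exclusion and for symmetric difference, it is NP-hard to approximate the problem within a factor of $m^{1-\varepsilon}$ on acyclic digraphs, even if $\Gamma=1$ and all cost data lie in $\{0,1\}$.
\end{theorem}
\begin{proof}
Subdivide connectors of $G_h$ so that the two rails of each block have equal length. There are now at most $16hqp^h$ arcs, and all $s$--$t$ paths without links have the same number $\Lambda$ of arcs. Set $d_e=1$ on links, $\bar c_e=1$ on connectors and bridges, and all other initial and nominal costs to zero. Let $\hat{\bl c}=\bl 1$. Take $K=\Lambda-hq$ for exclusion and $K=\Lambda+1$ for symmetric difference.

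An initial path with a link costs at least 1, and so does every recourse path that is not a lane. If $P^0$ has no link, then $L_w$ is admissible exactly when all its $hq$ checkpoints lie in $P^0$. In the notation of the preceding proof, this means $w\in I_1\times\dots\times I_h$. So at most $\alpha^h$ lanes are admissible, and the adversary can put $\alpha^{-h}$ on the first link of each. A best assignment makes $\alpha^h$ lanes admissible. Hence $\ZR=\alpha^{-h}$, and the final calculation of the preceding proof applies.
\end{proof}

\section{Robust-Incremental Shortest Paths with Few New Arcs}
When cycles are allowed, $K$ need not grow. As in \cite{Bus,NO}, we reduce from the \emph{2-disjoint-paths problem}. Its input is a digraph $H$ with distinct nodes $s_1,t_1,s_2,t_2$, and it asks for node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. It is NP-complete \cite{FHW}, and we may assume that each of the two paths exists on its own. We join many copies of $H$, an idea used for longest paths in \cite{BHK}.

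\begin{theorem}\label{thm:small}
Let $\Gamma=1$ and $\bar{\bl c}=\bl 0$.
\begin{enumerate}[(a)]
\item For $K=1$, $\bl d=\bl 0$ and $\hat{\bl c}\in\{0,1\}^A$, the ratio $m^{1-\varepsilon}$ is NP-hard to achieve.
\item For $K=1$ and $\bl d,\hat{\bl c}\in\{0,1\}^A$, it is NP-hard to decide whether $\ZR=0$.
\item On unit instances with any fixed $K\ge2$, the ratio $m^{1-\varepsilon}$ is NP-hard to achieve.
\item On unit instances with $K=1$, the ratio 2 is achievable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $M$ copies of $H$, and mark the nodes of copy $i$ with a superscript $i$. For each $i$, add nodes $u_i,v_i$ and arcs $(t_1^i,u_i)$, $(u_i,v_i)$, $(v_i,s_2^i)$. For $i<M$, add the arc $(t_2^i,s_1^{i+1})$. If $H$ is a ``yes'' instance, then some path $P^*$ from $s_1^1$ to $t_2^M$ contains all arcs $(u_i,v_i)$. If $H$ is a ``no'' instance, then no path from $s_1^i$ to $t_2^i$ contains $(u_i,v_i)$.

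(a) Let $s=s_1^1$. Add a sink $t$ and the arcs $(u_i,t)$, which are the only arcs with $\hat c_e=1$. In the ``yes'' case, let $P^0$ follow $P^*$ to $u_M$ and then go to $t$. Leaving $P^0$ by any arc $(u_i,t)$ is admissible, so $\ZR\le1/M$. In the ``no'' case, an initial path that ends with $(u_b,t)$ visits no other node $u_i$. A path with a different last arc then has at least two new arcs. So $(u_b,t)$ meets all admissible paths, and $\ZR=1$.

(b) Use the digraph of (a) with $M=1$, and add the arc $(t_2^1,t)$. Set $d_e=1$ on $(u_1,t)$, set $\hat c_e=1$ on $(t_2^1,t)$, and set all other data to zero. In the ``yes'' case, let $P^0$ be $P^*$ followed by $(t_2^1,t)$. The recourse through $(u_1,t)$ gives total cost zero. In the ``no'' case, an initial path either pays for $(u_1,t)$ or avoids $u_1$. If it avoids $u_1$, then $(t_2^1,t)$ meets all admissible paths. Hence $\ZR\ge1$.

(c) To the chain of copies, add nodes $s$ and $t$. For each $i$, add the arc $(v_i,t)$ and a path $R_i$ of $K-1$ arcs from $s$ to $u_i$, with inner nodes of its own. In the ``yes'' case, let $P^0$ consist of $R_1$, the part of $P^*$ from $u_1$ to $v_M$, and $(v_M,t)$. The $M$ paths $R_i,(u_i,v_i),(v_i,t)$ are admissible and arc-disjoint, so $\ZR\le1/M$. In the ``no'' case, suppose that $P^0$ begins with $R_a$ and ends with $(v_b,t)$. It contains no arc $(u_i,v_i)$ with $i\notin\{a,b\}$. A path that begins with $R_i$ and ends with $(v_j,t)$, where $i,j\notin\{a,b\}$, must use $(u_i,v_i)$, so it has at least $K+1$ new arcs. Four arcs therefore meet all admissible paths, and $\ZR\ge1/4$.

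In (a) and (c) we have $m=O(M|H|)$, where $|H|$ is the size of $H$. With $M=|H|^{\lceil2/\varepsilon\rceil}$, we get $M/4>m^{1-\varepsilon}$ for all large $H$.

(d) Let $r\ge0$ be the number of arcs from $s$ to $t$. If there is no other $s$--$t$ path, all initial paths are optimal. Otherwise, choose any $P^0$ with at least two arcs. The packing bound, applied to $P^0$ and the $r$ arcs, gives $\ZA(P^0)\le1/(r+1)$. On the other hand, for every initial path, its first arc, its last arc and the $r$ arcs together meet all admissible paths. Hence $\ZR\ge1/(r+2)$.
\end{proof}

\section{Robust-Incremental Shortest Paths in Series-Parallel Digraphs}
A series-parallel digraph is built from single arcs by series and parallel compositions. It is acyclic, and its underlying undirected graph has treewidth at most two. We show that the problem remains hard on these digraphs, but becomes much easier to approximate. Both results hold for all three incremental functions.

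\subsection{Strong NP-hardness}
We reduce from \emph{3-dimensional matching} \cite{GJ}, written as follows. Given nonempty families $\mathcal T_1,\dots,\mathcal T_L$ of two-element subsets of $[2L]$, where $L\ge2$, can one choose pairs $\tau_i\in\mathcal T_i$ that partition $[2L]$?

\begin{theorem}\label{thm:sp}
For each of the three incremental functions, the problem is strongly NP-hard on series-parallel digraphs, and it has no FPTAS there unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Let $W=4L$ and $K=9L^2+L-1$. For $S\subseteq[2L]$, let
\[
V(S):=\{7L-e,\ 7L+e:\ e\in S\}\subseteq[5L,9L],
\]
and let $V^*=V([2L])$. For any choice of pairs, the multiset union $V$ of $V(\tau_1),\dots,V(\tau_L)$ has $W$ elements and the same sum as $V^*$. The pairs partition $[2L]$ if and only if $V=V^*$.

Consider a list of $W$ integers between $0$ and $K$, exactly one of which is zero. Its \emph{comb} is the following digraph. Start with a path of $K+1$ arcs, called the \emph{spine}. For each positive entry $\lambda$, add a path of $\lambda$ arcs in parallel with the last $\lambda$ arcs of the spine. The last arc of this path is the \emph{gate} of the entry. The gate of the entry zero is the last arc of the spine. The bypassed subpaths are nested, so a comb is series-parallel. A path through the comb has $K+1$ arcs and uses exactly one gate. If the gate has entry $\lambda$, then exactly $\lambda$ arcs of the path lie off the spine.

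For each $i\in[L]$ and $\tau\in\mathcal T_i$, take the comb whose entries are one zero, $W-5$ ones, and the four numbers $Lv$ with $v\in V(\tau)$. We say that the gate of $Lv$ has \emph{value} $v$. The other gates have no value. \emph{Part} $i$ is the parallel composition of the combs for $\mathcal T_i$. The \emph{final comb} has the entries $L(9L-v')$ for $v'\in V^*$, and we \emph{label} the corresponding gate with $v'$. Let $G$ be the series composition of the $L$ parts and the final comb. Set $\Gamma=1$, $\hat c_e=1$ on gates, $d_e=1$ off the spines, and all other data to zero. All $s$--$t$ paths have equal length, so $|P\setminus P^0|=|P^0\setminus P|=|P\oplus P^0|/2$. It therefore suffices to treat inclusion. For symmetric difference, use the bound $2K$.

An initial path that leaves the spines costs at least 1. Any other initial path corresponds to a choice of pairs $\tau_i$. An admissible path must then stay in the chosen combs, since another comb contributes $K+1$ new arcs. It uses at most one gate with a value, since two contribute at least $10L^2>K$ new arcs. Now consider a path in the chosen combs that uses exactly one gate with a value, say $v$, and the final gate with label $v'$. It has $9L^2+L(v-v')+j$ new arcs, where $0\le j\le L-1$. So it is admissible if and only if $v\le v'$.

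Suppose that $V=V^*$. For each $v\in V^*$, route one path through the gate of value $v$ and the gate with label $v$. In each part, assign the $W-4$ paths that still need a gate to the $W-4$ gates without a value in the chosen comb. These $W$ paths are admissible and share no gate. Hence $\ZR\le1/W$.

Suppose that $V\ne V^*$. For an integer $x\ge1$, let $a_x$ and $b_x$ count the elements of $V$ and of $V^*$ that are at least $x$. The two sequences differ and have equal sums, so $a_x>b_x$ for some $x$. Mark all gates of the $L$ chosen combs except those of value at least $x$. Also mark the final gates with label at least $x$. The number of marked gates is $LW-a_x+b_x\le LW-1$. An admissible path uses an unmarked gate in at most one part, and if it does, its final gate is marked. So it uses at least $L$ marked gates. Putting $1/(LW-1)$ on each marked gate gives $\ZA(P^0)\ge L/(LW-1)$.

Thus $\ZR\le1/W$ for a ``yes'' instance, and $\ZR\ge L/(LW-1)>(1+\frac1{4L^2})/W$ for a ``no'' instance. The digraph and all numbers are polynomially bounded in the size of the given instance, which proves both claims.
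\end{proof}

\subsection{An approximation scheme for bounded treewidth}
Now let $G$ be acyclic with treewidth at most a constant $\omega$, and let the costs be arbitrary. We may assume that $K\le m$. Our scheme is a dynamic program whose states are rounded geometrically, a standard device (see \cite{Woe}). A state describes how a whole distribution of recourse paths spends the allowance $K$ in one region of the digraph.

For a nonnegative weighting $\mu$ of arc sets, the \emph{load} $y_e$ of an arc $e$ is the total weight of the sets containing it. The function $g(\bl y):=\max_{\bl c\in\mathcal U_1}\bl c^T\bl y$ is nondecreasing and positively homogeneous. By the minimax theorem, $\ZA(P^0)$ is the minimum of $g(\bl y)$ over the probability distributions on admissible paths. Linear programming duality, used as in \cite{BS}, gives
\begin{equation}\label{eq:dual}
g(\bl y)=\min_{\theta\ge0}\Big(\Gamma\theta+\sum_{e\in A}\psi_e^\theta(y_e)\Big),\qquad
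\psi_e^\theta(y):=\bar c_ey+\hat c_e\max\{y-\theta,0\}.
\end{equation}
The minimum is attained at zero or at one of the loads.

\paragraph{The states}
A rooted binary tree decomposition of width at most $3\omega+2$ and logarithmic depth can be computed in polynomial time \cite{BH}. Assign each arc to a bag that contains its ends, and hang the arcs assigned to a bag from it in a balanced binary tree. After deleting empty branches and making the tree binary again, we have a rooted binary tree of height $T=O(\log m)$ whose leaves are the arcs. For a vertex $u$ of this tree, let $A_u$ be the set of arcs below $u$. Let $\partial_u$ consist of $s$, $t$, and the nodes incident to both $A_u$ and $A\setminus A_u$. The latter nodes lie in one bag, so $|\partial_u|\le3\omega+5$.

The \emph{pattern} of an arc set is its vector of out-degrees minus in-degrees. Let $\Pi_u$ be the set of vectors in $\{-1,0,1\}^N$ that vanish outside $\partial_u$. Its size is bounded by a constant. A \emph{piece} at $u$ is a subset of $A_u$ with pattern in $\Pi_u$. The restriction of an $s$--$t$ path to $A_u$ is a piece. Let $\pi^*$ be the pattern of an $s$--$t$ path. Since $G$ is acyclic, every arc set with pattern $\pi^*$ is an $s$--$t$ path. Both the pattern and the function $F$ are additive over disjoint regions $A_u$.

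Set
\[
\eta=\frac\varepsilon4,\qquad Q=\Big\lceil\frac{m+1}\eta\Big\rceil,\qquad \rho=1+\frac\eta{T+1},\qquad E=T+\lceil\log_\rho Q\rceil .
\]
A \emph{profile} at $u$ is a function $f:\Pi_u\times\{0,\dots,K\}\to\{0,\rho^{-E},\dots,\rho^{-1},1\}$ that is nondecreasing in its second argument. Let $X$ be a piece at $u$, and let $\mu$ be a weighting of the pieces at $u$. We say that $(X,\mu)$ \emph{realizes} $(\pi,f)$ if $X$ has pattern $\pi$ and, for all $\sigma$ and $k$, the pieces $Y$ with pattern $\sigma$ and $F(X,Y)\le k$ have total weight at least $f(\sigma,k)$. For a given $\theta$, the \emph{cost} of $(X,\mu)$ is $\sum_{e\in X}d_e+\sum_{e\in A_u}\psi^\theta_e(y_e)$.

\paragraph{The algorithm}
Let $u$ have children $u_1,u_2$. Profiles $f_1,f_2,f$ at $u_1,u_2,u$ are \emph{compatible} if there are numbers $\gamma(\sigma_1,k_1,\sigma_2,k_2)\ge0$, indexed by $\sigma_i\in\Pi_{u_i}$ and $0\le k_i\le K$, such that for $k=0,\dots,K$,
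\begin{align}
\sum_{\sigma_i=\sigma,\ k_i\le k}\gamma(\sigma_1,k_1,\sigma_2,k_2)&\le f_i(\sigma,k)&&\forall\, i\in\{1,2\},\ \sigma\in\Pi_{u_i},\label{eq:supply}\\
\sum_{\sigma_1+\sigma_2=\sigma,\ k_1+k_2\le k}\gamma(\sigma_1,k_1,\sigma_2,k_2)&\ge f(\sigma,k)&&\forall\,\sigma\in\Pi_u.\label{eq:demand}
\end{align}
Each sum runs over all index tuples that satisfy the stated condition. Compatibility can be tested by linear programming.

For each $\theta\in\{0,1/Q,\dots,1\}$, we fill a table $\val_u(\pi,f)$. At a leaf, the entry is the least cost of a pair that realizes $(\pi,f)$, or $\infty$ if there is none. A leaf has only two pieces, so this is found by inspection. At an inner vertex,
\[
\val_u(\pi,f):=\min\{\val_{u_1}(\pi_1,f_1)+\val_{u_2}(\pi_2,f_2):\ \pi_1+\pi_2=\pi,\ \ f_1,f_2,f\text{ compatible}\}.
\]
Let $Z'$ be the minimum of $\Gamma\theta+\val_{\rm root}(\pi^*,f)$ over all $\theta$ and all profiles with $f(\pi^*,K)\ge(1-\eta)^2$. We trace this minimum back to the leaves and return the union $X$ of the pieces chosen there.

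\paragraph{The cost of the returned path}
We claim that every finite entry $\val_u(\pi,f)$ is at least the cost of some pair $(X,\mu)$ that realizes $(\pi,f)$, where $X$ is obtained by tracing back. This holds at the leaves. At an inner vertex, let $(X_i,\mu_i)$ be the pairs for the children, and let $\gamma$ satisfy \eqref{eq:supply} and \eqref{eq:demand}. Let $\gamma_i(\sigma,k)$ be the sum of $\gamma$ over the tuples with $(\sigma_i,k_i)=(\sigma,k)$. For $k=0,1,\dots,K$ in turn, remove from $\mu_i$ a portion $\mu_i^{\sigma,k}$ of total weight $\gamma_i(\sigma,k)$, carried by pieces $Y$ with pattern $\sigma$ and $F(X_i,Y)\le k$. By \eqref{eq:supply}, enough weight remains at each step. For every tuple with $\gamma>0$ and $\sigma_1+\sigma_2\in\Pi_u$, give each union $Y_1\cup Y_2$ the weight
\[
\gamma(\sigma_1,k_1,\sigma_2,k_2)\,\frac{\mu_1^{\sigma_1,k_1}(Y_1)}{\gamma_1(\sigma_1,k_1)}\,\frac{\mu_2^{\sigma_2,k_2}(Y_2)}{\gamma_2(\sigma_2,k_2)} .
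\]
Let $\mu$ be the sum of these weightings. The unions formed from a given $Y_i$ have total weight at most $\mu_i(Y_i)$, so no load increases. By \eqref{eq:demand}, $(X_1\cup X_2,\mu)$ realizes $(\pi,f)$. This proves the claim.

At the root, $X$ is an $s$--$t$ path, and $\mu$ puts weight at least $(1-\eta)^2$ on paths admissible for $X$. Discard all other weight and normalize. By \eqref{eq:dual} and the monotonicity and homogeneity of $g$,
\[
\sum_{e\in X}d_e+\ZA(X)\le\frac{Z'}{(1-\eta)^2}\le(1+\varepsilon)Z'.
\]

\paragraph{Comparison with the optimum}
It remains to show that $Z'\le\ZR$. Take an optimal $P^0$ and an optimal distribution on its admissible paths. By Carath\'eodory's theorem, we may assume that it uses at most $m+1$ paths. Round the weights down to multiples of $1/Q$. The resulting weighting $\mu^*$ has total weight at least $1-\eta$. Its loads $\bl y^*$ satisfy $g(\bl y^*)\le\ZA(P^0)$, and the minimum in \eqref{eq:dual} for $\bl y^*$ is attained at some $\theta\in\{0,1/Q,\dots,1\}$. Fix this $\theta$.

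Let $f_u^*(\sigma,k)$ be the $\mu^*$-weight of the paths $P$ such that $P\cap A_u$ has pattern $\sigma$ and $F(P^0\cap A_u,P\cap A_u)\le k$. Each value is zero or lies in $[1/Q,1]$. Let $h_u$ be the height of $u$, with $h_u=0$ at leaves. Round each positive value down to an integer power of $\rho$, and multiply it by $\rho^{-h_u}$. This gives a profile $f_u$ with
\[
\rho^{-h_u-1}f_u^*\le f_u\le\rho^{-h_u}f_u^* .
\]
At an inner vertex $u$, let $\gamma(\sigma_1,k_1,\sigma_2,k_2)$ be $\rho^{-h_u}$ times the $\mu^*$-weight of the paths whose restriction to $A_{u_i}$ has pattern $\sigma_i$ and distance exactly $k_i$ from $P^0\cap A_{u_i}$, for $i=1,2$. The left side of \eqref{eq:supply} is then $\rho^{-h_u}f^*_{u_i}(\sigma,k)$, which is at most $f_{u_i}(\sigma,k)$ because $h_u\ge h_{u_i}+1$. The left side of \eqref{eq:demand} is $\rho^{-h_u}f_u^*(\sigma,k)\ge f_u(\sigma,k)$. So $f_{u_1},f_{u_2},f_u$ are compatible. At each leaf $u$, the restrictions of $P^0$ and $\mu^*$ realize $f_u$ together with the pattern of $P^0\cap A_u$. Summing over the leaves gives
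\[
\Gamma\theta+\val_{\rm root}(\pi^*,f_{\rm root})\le\sum_{e\in P^0}d_e+g(\bl y^*)\le\ZR .
\]
Moreover, $f_{\rm root}(\pi^*,K)\ge\rho^{-T-1}(1-\eta)\ge(1-\eta)^2$. Hence $Z'\le\ZR$.

For each pattern, a profile is a nondecreasing sequence of $K+1$ terms from a set of $E+2$ values. There are at most $\min\{(K+2)^{E+1},(E+2)^{K+1}\}$ such sequences, and $E=O(\varepsilon^{-1}\log m\log(m/\varepsilon))$. The running time is polynomial in the number of profiles, the input length and $1/\varepsilon$. We have thus proved the following.

\begin{theorem}\label{thm:scheme}
For each of the three incremental functions, the problem on acyclic digraphs of bounded treewidth can be approximated within a factor of $1+\varepsilon$ in time $m^{O(\varepsilon^{-1}\log m\log(m/\varepsilon))}$ times a polynomial in the input length. For fixed $K$, the running time is polynomial in the input length and $1/\varepsilon$.
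\end{theorem}

\section{Conclusions}
Replacing $\mathcal U_1$ by a single scenario gives the ratio $m$ for the robust incremental shortest path problem on acyclic digraphs. We have shown that no polynomial time algorithm improves the exponent unless $\mathrm P=\mathrm{NP}$, even when all arcs have the same data. In general digraphs without initial costs, one new arc is enough for the same conclusion. Series-parallel digraphs behave differently: the problem is strongly NP-hard on them, but it is not APX-hard unless NP has quasi-polynomial time algorithms. We do not know whether they admit a polynomial time approximation scheme. We also leave open the best ratio on acyclic digraphs when $K$ is fixed.

\end{document}
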